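# Factor-2 approximation and a dichotomy for matroidal node-deletion problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujito showed that weighted node deletion is approximable within a factor of 2 for four matroidal graph properties, and later for a family of properties defined by edge counts. We determine how far this theorem extends. For every nontrivial matroidal property π of undirected graphs, one of two cases holds. If some complete bipartite graph K₂,ₘ violates π, there is a deterministic polynomial time 2-approximation, with exponent depending on π. Otherwise approximation within (1−ε) ln n is NP-hard, even with unit weights.

We also determine, assuming P ≠ NP, which matroidal properties of directed graphs admit a constant ratio; here the algorithms use a membership oracle for π. Under the Unique Games Conjecture all our constants are optimal, except for one type of directed property, where the best ratio is left between 2 and 3.

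## 1. Introduction

Given a graph with nonnegative node weights, the node-deletion problem ND(π) asks for a lightest set of nodes whose removal leaves a graph with property π. Lewis and Yannakakis [14] proved it NP-hard for all nontrivial hereditary properties, and asked how its approximability depends on π.

This paper concerns *matroidal* properties, for which the edge sets satisfying π are the independent sets of a matroid. Vertex cover and undirected feedback vertex set are the standard examples. The class also contains parity conditions on cycles, sparsity conditions, and independence in rigidity matroids.

### 1.1. Known results on matroidal node-deletion problems

Feedback vertex set is approximable with ratio 2 [1, 3]. Fujito [6] used the local ratio principle [2], with weights given by the dual rank function, to obtain this ratio for four matroids at once: uniform, partition (on directed graphs), cycle and bicircular. In [7] he extended it to the "uniformly sparse" properties, which bound the number of edges of each subgraph in terms of its number of nodes. Fujito, Kimura and Mizuno [8] obtained the ratio max{2, a+1} for the property that all in-degrees are at most a.

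For an arbitrary matroidal property, the ratio O(log n) follows from Wolsey's greedy algorithm [18]; see [4]. Chandrasekaran, Chekuri and Kulkarni [4] proved a logarithmic lower bound for one family, in which every subgraph has edge-to-node ratio at most a fixed integer greater than one.

On the structural side, Kalai [11] and Garamvölgyi [9] showed that, for a nontrivial undirected matroidal property, the rank of Kₙ is eventually dn plus a constant. The integer d is called the *dimensionality*. It is left open in [9] whether there are uncountably many properties of dimensionality one.

### 1.2. Results and outline of the paper

We extend the ratio 2 to every undirected matroidal property that excludes some K₂,ₘ (Theorem 8). No formula for the rank is assumed. Examples that are not defined by edge counts include:

- "each component has at most one cycle, and every cycle is odd";
- "the graph has at most one cycle, and every cycle is odd";
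- "one of these properties, fixed in advance, holds after deleting at most j edges", for any fixed j.

Every other nontrivial undirected matroidal property is NP-hard to approximate within (1−ε) ln n (Theorem 10). So the extension is as large as possible unless P = NP.

A nontrivial matroidal property of directed graphs either reduces to an undirected one or has a *type* (a,b,d). Here a is the largest in-degree with which a new sink can always be added without destroying π, and b is the corresponding out-degree for a new source. The maximum number of arcs of an n-node graph with property π is dn+O(1). By reversing arcs we may assume a ≥ b. Theorems 8 and 10 give the following bounds.

| Type | Ratio, given an oracle for π | Hard to approximate within |
|---|---|---|
| (a,0,a) | max{2, a+1} | max{2, a+1} − ε |
| (1,1,1) | 2 | 2 − ε |
| (1,1,2) | 3 | 2 − ε |
| a ≥ 2, b ≥ 1 | ln n + 2, by [18] | (1−ε) ln n |

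The first three lower bounds assume the Unique Games Conjecture, and the last is an NP-hardness result. The degree of our polynomial running time depends on π, so the algorithms of [6–8] remain preferable where they apply.

Section 2 fixes notation. Section 3 modifies the local ratio algorithm so that it tolerates an additive error in the weight of minimal solutions. Section 4 derives the structure common to all matroidal properties, and also answers the question from [9]. The approximation theorems appear in Section 5, and their key lemma is proved in Section 6. Section 7 contains the lower bounds, and Section 8 some remarks.

## 2. Notation and definitions

Input graphs have n nodes and no loops or parallel edges. A directed graph may contain a *digon*, that is, both (u,v) and (v,u). For a node set Z, let E[Z] be the set of edges inside Z, let e(Z)=|E[Z]|, and let δ(Z) be the set of edges with at least one end in Z. We identify an edge set F with the subgraph it forms. Its node set is V(F). In the directed case its sets of heads and tails are V⁻(F) and V⁺(F).

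Properties are invariant under isomorphism and ignore isolated nodes. A matroidal property is *nontrivial* if some graph violates it. Its rank function r does not depend on the ambient graph. We write

$$r(F\mid H)=r(F\cup H)-r(H),\qquad \nu(F)=|F|-r(F).$$

The first quantity is nonincreasing in H. The second, the *nullity*, is nondecreasing in F. A *circuit* is a minimal dependent set of the matroid, whereas *cycle* has its graph meaning. A *coloop* is an edge in no circuit.

We also consider a single graph G=(V,E) with an arbitrary matroid M on E, given by an independence oracle. A *solution* is a set X ⊆ V for which E[V−X] is independent. If X is an inclusionwise minimal solution, every u ∈ X has a *private circuit*, meaning a circuit that meets X exactly in u.

For S ⊆ V put ν(S)=ν(E[S]). The *rank proportional* weights of [6] on G[S] are

$$\bar w_S(u)=\nu(S)-\nu(S-u)\qquad(u\in S).$$

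They are nonnegative integers, and are positive exactly at the nodes that lie on circuits of G[S]. For S=V we omit the subscript. Then $\bar w(u)=r^*(\delta(u))$, where $r^*(F)=\nu(E)-\nu(E-F)$ is the dual rank function.

## 3. Generic algorithm based on local ratio and enumeration

We use the lower bound of [6, Lemma 7].

**Lemma 1.** *Every solution X in G[S] satisfies $\bar w_S(X)\ge\nu(S)$.*

**Proof.** We may take S=V. By subadditivity, $\sum_{u\in X}r^*(\delta(u))\ge r^*(\delta(X))=\nu(E)$. □

For the matching upper bound on minimal solutions we shall have only an estimate with an additive error. To absorb it, we guess the heaviest nodes of an optimum, in the manner of the partial enumeration of [17]. The procedure Slice in Fig. 1 is essentially the algorithm of [6], restricted to deleting nodes of R.

```
Slice(S, R, w)            /* R ∩ S is a solution in G[S] */
    if ν(S) = 0 then return ∅
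    among u ∈ R ∩ S with w̄_S(u) > 0,
        choose one minimizing c = w(u) / w̄_S(u)
    w'(v) ← w(v) − c·w̄_S(v) for v ∈ R ∩ S
    X ← Slice(S − u, R, w')
    if X is a solution in G[S] then return X else return X ∪ {u}

Enumerate(k)
    for every A ⊆ V with |A| ≤ 2k do
        R ← {u ∈ V − A : w(u) ≤ w(v) for all v ∈ A}
        if A ∪ R is a solution then record A ∪ Slice(V − A, R, w)
    return a lightest recorded set
```
*Fig. 1. The approximation algorithm.*

**Theorem 2.** *Let ρ ≥ 2 and let k ≥ 0 be an integer. Suppose that, for every S ⊆ V and every minimal solution X in G[S],*

$$\bar w_S(X)\le\rho\,(\nu(S)+k).\tag{1}$$

*Then Enumerate(k) finds a solution of weight at most ρ times the optimum, using $n^{2k+O(1)}$ arithmetic operations and independence tests.*

**Proof.** The set S−R does not change during the recursion, so the precondition of Slice persists. In particular every circuit of G[S] meets R, and u can always be chosen. Each call removes a node, which gives the time bound. Each call multiplies a common denominator of the weights by an integer at most 2n, so all numbers have polynomial length.

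By induction, Slice returns a minimal solution in G[S]. Indeed, the nodes returned by the recursive call keep their private circuits, and u is added only if it is needed.

Let X* be optimal. If |X*| ≤ 2k, it is recorded. Otherwise consider the iteration in which A consists of 2k heaviest nodes of X*. Then X*−A ⊆ R. We may assume that A is not itself a solution.

Let S₁ ⊃ … ⊃ Sₗ be the successive sets of positive nullity, and let uᵢ and cᵢ be the choices made for Sᵢ. Let wᵢ be $\bar w_{S_i}$, extended by zero. By the choice of cᵢ,

$$\sum_i c_iw_i(v)\le w(v)\qquad(v\in R),\tag{2}$$

with equality for v=u₁,…,uₗ. The set (X*−A)∩Sᵢ is a solution in G[Sᵢ], so Lemma 1 and (2) give

$$\sum_i c_i\nu(S_i)\le w(X^*)-w(A).$$

The node uₗ lies on a circuit of G[Sₗ], and hence of every G[Sᵢ]. Thus wᵢ(uₗ) ≥ 1 for all i, and

$$2k\sum_i c_i\le 2k\,w(u_l)\le w(A).$$

The output X of Slice is contained in {u₁,…,uₗ}, and X∩Sᵢ is a minimal solution in G[Sᵢ]. By (1),

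$$w(X)=\sum_i c_iw_i(X)\le\rho\,\bigl(w(X^*)-w(A)\bigr)+\frac{\rho}{2}\,w(A).$$

Since 1+ρ/2 ≤ ρ, it follows that w(A∪X) ≤ ρw(X*). □

## 4. Structure of matroidal properties

### 4.1. The type of a property

Call a matroidal property of directed graphs *proper* if some circuit contains an arc without its reverse. Two observations reduce our study to proper properties.

First, suppose all circuits are unions of digons. Replacing each digon by an edge gives a family of undirected graphs satisfying the circuit axioms, because eliminating one arc of a digon eliminates both. Then ND(π) is the deletion problem for this undirected property on the graph formed by the digons.

Second, a nontrivial undirected property yields a proper directed one: "there is no digon, and the underlying graph satisfies π". This replaces each element of the matroid by two parallel copies. On graphs without digons the two deletion problems coincide.

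Now fix a proper π, and take all nodes from a countably infinite set. Let Q(U) be the set of all arcs on a finite set U. For a finite set F of arcs at a node v, define

$$\lambda_v(F)=\min\{r(F\mid H): H\text{ is a finite arc set with }v\notin V(H)\}.$$

For a sufficiently large U not containing v, the set H=Q(U) attains this minimum for all subsets of F at once. Hence λᵥ is a matroid rank function on each finite set of arcs at v. It is invariant under renaming nodes. The definition gives two facts.

- **(L1)** If H is independent and avoids v, and F is λᵥ-independent, then H∪F is independent.
- **(L2)** If C is a circuit, each arc of C∩δ(v) is λᵥ-spanned by the other arcs of C∩δ(v).

The next two lemmas adapt the linearity of rank in [9, 11] to directed graphs.

**Lemma 3.** *(i) In λᵥ, the arcs entering v form a uniform matroid of finite rank a, and those leaving v form one of finite rank b. The total rank d satisfies max{a,b} ≤ d ≤ a+b.*

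*(ii) There is an integer t > d such that r(F | Q(U))=λᵥ(F) whenever |U| ≥ t, v ∉ U, and F consists of arcs between v and U.*

**Proof.** (i) Take a circuit C containing (u,v) but not (v,u). By (L2), the arc (u,v) is λᵥ-spanned by F=(C∩δ(v))−{(u,v)}, which avoids u. By symmetry F spans (u′,v) for every u′ ∉ V(F)∪{v}. So the entering arcs have finite rank. The same argument at u applies to leaving arcs. Both matroids are uniform, since any two of their subsets of equal size differ by a renaming. The bounds on d follow.

(ii) Up to renaming, there are finitely many sets F of at most d+1 arcs at v. For each of them, and for U containing its other ends, r(F | Q(U)) depends only on |U| and eventually equals λᵥ(F). Choose t > d large enough for all these sets. The two matroids in (ii) then have the same independent sets of size at most d, and neither has one of size d+1. Hence they coincide. □

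We call (a,b,d) the *type* of π. By (L1) and Lemma 3, this agrees with the description in Section 1.2. For an undirected property, a=b=d is its dimensionality. Let $k_\pi$ be the rank of the complete directed graph on t nodes.

**Lemma 4.** *(i) In a circuit, every sink has degree at least a+1 and every source has degree at least b+1. If d=a+b, then in a circuit every nonzero in-degree is at least a+1 and every nonzero out-degree is at least b+1.*

*(ii) If |U| ≥ t, every finite arc set F satisfies*

$$r(F\mid Q(U))\le\min\bigl\{d\,|V(F)-U|,\ \ a\,|V^-(F)-U|+b\,|V^+(F)-U|\bigr\}.$$

*In particular,*

$$r(F)\le k_\pi+\min\bigl\{d\,|V(F)|,\ \ a\,|V^-(F)|+b\,|V^+(F)|\bigr\}.\tag{3}$$

**Proof.** (i) The first assertion follows from (L2) and Lemma 3(i). If d=a+b, then λᵥ is the direct sum of its two uniform parts, so (L2) applies to each part separately.

(ii) By Lemma 3(ii), adding a node to a complete directed graph on at least t nodes increases the rank by d. This gives the first bound.

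For the second, let B be a base of Q(U). For each v ∉ U, choose a set $I_v$ of a arcs from U to v and a set $O_v$ of b arcs from v to U. It suffices to show that F is spanned by B, the sets $I_v$ of its heads, and the sets $O_u$ of its tails. For arcs with an end in U this follows from the choice of B and Lemma 3.

Consider an arc (u,v) with u,v ∉ U. Using arcs with other end in U, extend $O_u$ to a base $D_u$ of $\lambda_u$, and $I_v$ to a base $D_v$ of $\lambda_v$. By (L1), $B\cup D_u\cup D_v$ is independent.

By Lemma 3(ii), $B\cup D_u$ spans Q(U∪{u}), and $Q(U\cup\{u\})\cup I_v$ spans (u,v). So $B\cup D_u\cup I_v$ spans (u,v). Symmetrically, so does $B\cup O_u\cup D_v$. The fundamental circuit of (u,v) with respect to $B\cup D_u\cup D_v$ is unique. Therefore the intersection $B\cup O_u\cup I_v$ of these two sets spans (u,v). □

### 4.2. Undirected properties

A nontrivial undirected property has d ≤ 1 exactly when some K₂,ₘ violates it. If d ≤ 1, then (3) bounds the rank of K₂,ₘ by $m+2+k_\pi$, which is less than 2m for large m. If d ≥ 2, orient K₂,ₘ towards its side of size m. Lemma 4(i) then shows that it contains no circuit.

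For d ≤ 1 no oracle is needed.

**Proposition 5.** *Every undirected matroidal property with d ≤ 1 can be tested in polynomial time. In particular, there are only countably many such properties.*

**Proof.** For d=0, a graph with property π has at most $k_\pi$ edges, and a finite table suffices. Let d=1, so that no circuit has a node of degree one.

We first prove a claim. *If p and q are adjacent nodes of degree two in a dependent graph F, then subdividing pq twice leaves F dependent.*

Let up, pq, qv be the edges at p and q, where possibly u=v. Let F₀ be the remaining edges. If F₀ is dependent there is nothing to prove. Otherwise some circuit contains one, and hence all, of the three edges. By symmetry, for any distinct x,y ∉ V(F₀)∪{u,v}, each of ux, xy, yv is spanned by F₀ and the other two.

Take new nodes p′ and q′. The set F₀∪{up, up′, pq, pq′} spans qv and q′v, and then also p′q and p′q′. So it spans all five edges of the path u,p,q,p′,q′,v. The union of this path and F₀ has rank at most |F₀|+4, which proves the claim.

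To test a graph, repeatedly delete nodes of degree at most one. This does not affect π. Reject if the remaining graph has $|E|>|V|+k_\pi$. Otherwise $\sum_v(\deg v-2)\le 2k_\pi$. The components that are not cycles then form a subdivision of one of finitely many multigraphs Γ of minimum degree at least three, with loops allowed and Γ possibly empty. Describe the graph by three items:

- the multigraph Γ;
- the tuple of lengths of the paths replacing the edges of Γ;
- the sequence of lengths of the cycle components, in any order.

For lengths, write ℓ ≼ ℓ′ if ℓ=ℓ′, or if 3 ≤ ℓ ≤ ℓ′ and ℓ′−ℓ is even. This is a well-quasi-order. Compare descriptions with the same Γ coordinatewise on the tuples and by subsequence embedding on the sequences. Finite products of well-quasi-orders are well-quasi-ordered, and so are finite sequences over one [10]. Hence the descriptions are well-quasi-ordered.

By the claim, and since supergraphs of dependent graphs are dependent, the descriptions of dependent graphs form an upward closed set. This set has finitely many minimal members. The test compares a description of the input with this fixed list, which takes polynomial time. □

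## 5. Approximation for matroidal properties

The algorithm needs only the degree and rank conditions of Lemma 4, and makes no other use of symmetry. Consider the following conditions on an arbitrary matroid on E(G), where a and k are nonnegative integers and F ranges over all edge sets.

- **(A)** No circuit has a node of degree one, and r(F) ≤ |V(F)|+k. Directions, if any, are ignored.
- **(B)** G is directed, no circuit has a node of in-degree one or out-degree one, and r(F) ≤ |V⁻(F)|+|V⁺(F)|+k.
- **(C)** G is directed, every nonzero in-degree in a circuit is at least a+1, and r(F) ≤ a|V⁻(F)|+k.

Put ρ=2 under (A), ρ=3 under (B), and ρ=max{2,a+1} under (C). The following lemma is proved in Section 6.

**Lemma 6.** *Under any of (A), (B), (C), every minimal solution X satisfies $\bar w(X)\le\rho(\nu(E)+k)$.*

Each condition passes to induced subgraphs, so Theorem 2 gives the following.

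**Theorem 7.** *Suppose a matroid on E(G), given by an independence oracle, satisfies (A), (B) or (C). Then a solution within ρ times the minimum weight can be found deterministically with $n^{2k+O(1)}$ arithmetic operations and oracle calls.*

For instance, the frame and lift matroids of every biased graph [19] on G satisfy (A) with k=0. Ratio 2 is then obtained without any enumeration. We now state the main theorem.

**Theorem 8.** *(i) Let π be a matroidal property of undirected graphs that is violated by some K₂,ₘ. Then weighted ND(π) has a deterministic polynomial time 2-approximation.*

*(ii) Let π be a proper matroidal property of directed graphs, of type (a,b,d) with a ≥ b. Given an oracle for π, weighted ND(π) is approximable in deterministic polynomial time within*

- *max{2,a+1} if b=0;*
- *2 if the type is (1,1,1);*
- *3 if the type is (1,1,2);*
- *ln n+2 otherwise, that is, if a ≥ 2 and b ≥ 1.*

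*In both parts the algorithm and its exponent depend on π.*

**Proof.** We prove (ii) first, using Lemma 4 with $k=k_\pi$. If b=0, then d=a=a+b, and (C) holds. Type (1,1,1) satisfies (A), since a node of degree one is a sink or a source. Type (1,1,2) has d=a+b and satisfies (B). Theorem 7 covers these three cases.

The last ratio is the known greedy bound. The function f(X)=r*(δ(X)) is integer-valued, monotone and submodular, and X is a solution exactly when f(X)=f(V). For such covering problems Wolsey's algorithm [18] has ratio at most $1+\ln\max_u f(\{u\})\le 1+\ln(2n)$.

For (i), orient the input arbitrarily. By Section 4.2 the type is (0,0,0) or (1,1,1), and Proposition 5 implements the oracle. □

## 6. Proof of Lemma 6

Deleting coloops changes neither the circuits nor any nullity. We therefore delete all coloops and then all isolated nodes, so that every edge lies in a circuit.

### 6.1. Conditions (A) and (B)

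Both cases follow from one statement.

**Claim.** *Let H=(V,E) be a loopless multigraph with a matroid satisfying (A). Let g₁,…,gₚ be disjoint node sets, each of size at most q. Suppose that for each i there is a circuit Cᵢ that meets gᵢ and no other gⱼ. Then*

$$\sum_{i=1}^p r^*(\delta(g_i))\le(q+1)\,\nu(E)+2k.$$

Under (A), apply the Claim with q=1 to the nodes of X and their private circuits. Under (B), split every node v into v⁺ and v⁻, and replace each arc (u,v) by the edge u⁺v⁻. The resulting graph satisfies (A). Apply the Claim with q=2 to the pairs {u⁺,u⁻} for u ∈ X.

**Proof of the Claim.** As in [1, 6], we charge the deleted nodes to components of the remaining graph. Since no rank formula is available, we first need a general estimate of the dual rank.

After the deletions above, H has minimum degree at least two. Two parallel edges count as a cycle. Put

$$\sigma(Z)=\sum_{v\in Z}(\deg v-2).$$

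All terms are nonnegative, and σ(V)=2(|E|−|V|).

*Step 1: an estimate of the dual rank.* For Z ⊆ V, let c(Z) be the number of components of H contained in Z. Choose a root in each such component. Starting from E−δ(Z), the other nodes of Z can be attached one at a time by pendant edges. By (A), each such edge raises the rank. Thus r(E)−r(E−δ(Z)) ≥ |Z|−c(Z). Since |δ(Z)|=σ(Z)+2|Z|−e(Z), we obtain

$$r^*(\delta(Z))\le\sigma(Z)+|Z|-e(Z)+c(Z)=\sigma(Z)+\sum_J\tau(J).\tag{4}$$

Here J ranges over the components of H[Z]. The term τ(J) is |J|−e(J), increased by one if J is a component of H.

No component of H is a tree, so always τ(J) ≤ 1. If J contains a cycle, then τ(J) ≤ 0 unless J is both a cycle and a component of H.

*Step 2: heavy indices.* Let Y=V−⋃gᵢ. Call i *heavy* if Cᵢ has an edge from gᵢ to a component T of H[Y] with σ(T)>0. For a heavy i, inequality (4) with Z=gᵢ gives

$$r^*(\delta(g_i))\le\sigma(g_i)+q.\tag{5}$$

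We show that there are at most σ(Y) heavy indices. Suppose T witnesses h ≥ 1 of them, and let m edges leave T. Then

$$\sigma(T)=m+2\bigl(e(T)-|T|\bigr).$$

If T contains a cycle, σ(T) ≥ m ≥ h.

Suppose T is a tree. A circuit with exactly one edge leaving T would have a node of degree one in T. All edges of Cᵢ leaving T go to gᵢ, so each of the h sets gᵢ has at least two edges to T. Hence σ(T) ≥ 2h−2, which is at least h if h ≥ 2. If h=1, then σ(T) ≥ 1 by assumption.

Thus h ≤ σ(T) in all cases, and summing over T gives the asserted bound.

*Step 3: the other indices.* Suppose i is not heavy. Let Kᵢ be a connected component of the graph Cᵢ that meets gᵢ. It has minimum degree at least two, so it contains a cycle.

Each node of Kᵢ outside gᵢ lies in a component T of H[Y] that Cᵢ joins to gᵢ. Since i is not heavy, σ(T)=0. Therefore Z=gᵢ∪V(Kᵢ) has σ(Z)=σ(gᵢ). Every component of H[Z] meets gᵢ, so there are at most q components, and one of them contains Kᵢ.

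Call i *special* if Kᵢ is a cycle component of H. By monotonicity of r* and (4),

$$r^*(\delta(g_i))\le\sigma(g_i)+\begin{cases}q&\text{if } i\text{ is special},\\ q-1&\text{otherwise}.\end{cases}\tag{6}$$

*Step 4: summation.* Let s be the number of special indices. From (5), (6) and the bound on the number of heavy indices,

$$\sum_i r^*(\delta(g_i))\le 2(|E|-|V|)+(q-1)p+s.\tag{7}$$

For each i choose an edge eᵢ ∈ Cᵢ∩δ(gᵢ), taking it in Kᵢ if i is special. It lies in no Cⱼ with j≠i. So deleting any collection of the edges eᵢ preserves the rank. In particular p ≤ ν(E).

The special cycles are distinct components of H. Let W be their total node set. Deleting their s chosen edges and applying (A) to the rest of H gives

$$r(E)\le r(E[V-W])+|W|-s\le|V|+k-s.$$

Hence |E|−|V| ≤ ν(E)+k−s. Substituting these bounds into (7) yields (q+1)ν(E)+2k−s, which proves the Claim. □

### 6.2. Condition (C)

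Let D=V⁻(E). Every arc lies in a circuit, so each h ∈ D has in-degree a+mₕ with mₕ ≥ 1. The rank bound in (C) gives

$$\sum_{h\in D}m_h=|E|-a|D|\le\nu(E)+k.\tag{8}$$

For u ∈ D, add to E−δ(u) any a arcs entering u. None of them lies in a circuit of the resulting set, so the rank rises by a. Thus $\bar w(u)$ is at most the out-degree of u, plus mᵤ if u ∈ D.

Let xₕ be the number of arcs from X to h. Give h ∈ D the *load* xₕ+mₕ if h ∈ X, and xₕ otherwise. The total load is at least $\bar w(X)$. By (8), it suffices to redistribute it so that each h carries at most ρmₕ.

Take u ∈ X∩D and a private circuit C of u.

*Case 1: some arc of C enters u.* Then at least a+1 arcs enter u from outside X. So xᵤ<mᵤ, and the load of u is less than 2mᵤ.

*Case 2: no arc of C enters u.* The load of u is at most a+2mᵤ. Choose an arc (u,h) ∈ C, and move the part of this load exceeding 2mᵤ, at most a units, to h. Here h ∉ X. At least a other arcs of C enter h, and their tails lie outside X. Hence xₕ ≤ mₕ.

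Now each u ∈ X∩D carries at most 2mᵤ. A node h ∈ D−X that was chosen in Case 2 carries at most xₕ+axₕ ≤ (a+1)mₕ. Any other h ∈ D−X carries xₕ ≤ a+mₕ ≤ (a+1)mₕ. This completes the proof of Lemma 6. □

## 7. Lower bounds

We use two hardness results for unweighted set cover. For every ε>0:

- Approximation within (1−ε) ln N is NP-hard, where N is the size of the instance [5, Corollary 1.5; 15].
- For each fixed f ≥ 2, if every element lies in exactly f sets, approximation within f−ε is NP-hard assuming the Unique Games Conjecture [13].

Our reduction follows the plan of [4]: each element is represented by a gadget that has one edge too many unless one of its sets is deleted. Lemma 4 takes the place of the density calculation there.

**Lemma 9.** *Let π be proper, of type (a,b,d) with a ≥ 1. Consider a feasible set cover instance of size N, and suppose that either*

*(i) a ≥ 2 and b ≥ 1, or*

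*(ii) every element lies in exactly a+1 sets.*

*In polynomial time one can construct a directed graph G with O(N) nodes such that every cover gives a solution of the same size, and every solution gives a cover of at most its size. Both conversions take polynomial time. If π comes from an undirected property, G has no digon.*

**Proof.** Put Δ=4t+1. The graph has three parts.

*The backbone.* Take nodes P={p₁,…,p_L}, where L ≥ t. Choose a base of Q({p₁,…,pₜ}). For each j>t, add a base of $\lambda_{p_j}$ consisting of arcs between pⱼ and its t predecessors, using the same pattern for every j. The resulting set B is independent by (L1), and it spans Q(P) by Lemma 3(ii). Its degrees are at most 4t. Each further arc that meets P will use a different node of P; some L=O(N) suffices.

*The set nodes.* For every set, add a node with b arcs to P.

*The gadgets.* For every element, add Δ copies of the following gadget. Let s₁,…,s_f be the nodes of the sets containing the element.

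- In case (ii), the gadget is one new node with an arc from each sᵢ.
- In case (i), it has new sinks $z_1,\dots,z_f$ and new sources $y_1,\dots,y_{f-1}$, with arcs $(s_i,z_i)$, $(y_i,z_i)$ and $(y_i,z_{i+1})$. Add arcs from P until every zᵢ has in-degree a+1, and arcs to P until every yᵢ has out-degree b+1.

In case (i) the gadget has f(a+1)+(f−1)(b−1)=fa+(f−1)b+1 arcs. Thus, in both cases, a gadget with α new sinks and β new sources has aα+bβ+1 arcs.

All nodes other than the set nodes have degree at most Δ. Digons can occur only in B, and for an undirected property the independence of B excludes them.

Let X be the set nodes of a cover, and suppose G−X contains a circuit C. If C meets a new node of a gadget, Lemma 4(i) forces it to contain every arc of G at that node. By connectivity C then contains the whole gadget. This is impossible, because some sᵢ was deleted. So C avoids all new gadget nodes. A set node can then have at most b arcs in C, all leaving it, so C avoids the set nodes too. Hence C ⊆ B, a contradiction.

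Conversely, let X be a solution. Let X₀ be its set nodes, and suppose they leave μ elements uncovered. Let F consist of the arcs of the Δμ gadgets of these elements, together with the arcs to P from the set nodes outside X₀. Then

$$|F|=a\,|V^-(F)-P|+b\,|V^+(F)-P|+\Delta\mu.$$

Since B spans Q(P), Lemma 4(ii) gives ν(B∪F) ≥ Δμ. The set B∪F lies in G−X₀. Deleting a node of X−X₀ lowers the nullity by at most Δ, so |X−X₀| ≥ μ. Adding one set for each uncovered element to X₀ gives a cover of size at most |X|. □

**Theorem 10.** *Let π be a proper matroidal property of type (a,b,d) with a ≥ b, and let ε>0. The following hold even with unit weights.*

*(i) If a ≥ 2 and b ≥ 1, approximating ND(π) within (1−ε) ln n is NP-hard.*

*(ii) Assuming the Unique Games Conjecture, approximating ND(π) within max{2,a+1}−ε is NP-hard.*

*Both statements also hold for nontrivial undirected matroidal properties, with a=b=d. In particular, (i) applies to every such property that is satisfied by all K₂,ₘ.*

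**Proof.** Part (i) follows from Lemma 9(i), since ln n ≤ ln N+O(1). For a ≥ 1, part (ii) follows from Lemma 9(ii).

If a=0, then d=0, and every graph with property π has at most $k_\pi$ arcs. Take h disjoint, arbitrarily oriented copies of a vertex cover instance with at least one edge. Every vertex cover is a solution, and every solution becomes a vertex cover after adding at most $k_\pi$ nodes. By choosing the cheapest copy, ratio ρ for ND(π) gives ratio $\rho+k_\pi/h$ for vertex cover. Now let h be a large constant.

For undirected properties all the constructed graphs are free of digons, so directions can be dropped. □

According to two recent preprints, the conjecture can be dropped from part (ii) for a ≤ 1 [16] and for a ≥ 3 [12]. Our proofs do not depend on them.

## 8. Concluding remarks

For nontrivial undirected matroidal properties, and unless P = NP, a constant ratio is attainable exactly when ratio 2 is, and the graphs K₂,ₘ decide the matter. For directed properties we have not determined the best ratio for type (1,1,2), which lies between 2 and 3 under the Unique Games Conjecture. The simplest open case asks that the split graph of Section 6.1 be a forest.

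The running time in Theorem 7 cannot be made polynomial in both n and k unless P = NP. Indeed, "the graph is a union of two forests" satisfies (A) with k=|E| and falls under Theorem 10(i). It remains open whether ratio 2 under (A) can be achieved in time $f(k)\,n^{O(1)}$.
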